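# Firing rate of the quadratic integrate-and-fire neuron from its subthreshold loop expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop expansion of a noisy neuron with quadratic gain is computed as though the activity never escaped to infinity, and the escape rate vanishes to all of its orders. We ask what the series sums to, and find the spiking neuron in which every escape is followed by a reset. We assume a fixed initial value, a finite time window, and a bounded time-dependent input under which the noiseless neuron does not fire. For Gaussian noise, white or colored, each time-integrated loop correction to the mean is a moment of the expected spike count with respect to the inverse noise intensity. These moments determine the count at every intensity. For white noise, the Borel transform is holomorphic off the positive axis. At every noise intensity, the lateral Borel sum has the mean voltage as its real part and a fixed multiple of the firing rate as its imaginary part. The same holds for the response functions of these two quantities. For sufficiently weak white noise, the one-particle irreducible series in the equation of state is also Borel summable, and it yields an exact closed equation for voltage and rate.

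## I. Introduction

Diagrammatic methods describe small fluctuations around a deterministic trajectory. A spike that noise elicits in a resting neuron is a large fluctuation, and its probability is smaller than any power of the noise intensity. It therefore seems that a loop expansion around the resting trajectory cannot describe such spikes.

Stapmanns et al. [1] meet this difficulty in their central example, a stochastic equation with drift $-lx+\beta x^2$. They compute loop corrections to the mean and the response, and they derive an effective equation of motion with memory. Since the solution escapes to infinity almost surely, they restrict themselves to weak noise and discard the escaping paths. They note that escape followed by a reset gives the quadratic integrate-and-fire neuron [2], and they leave its firing rate to a separate calculation around the most likely escape path.

What, then, does the complete loop series describe? The paths conditioned not to escape are a natural guess. We show that its sum describes the neuron with spikes and reset, and that it contains the full firing rate.

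Dispersion relations between perturbative coefficients and decay rates go back to Bender and Wu [3] and Simon [4]. For the eigenvalues of the cubic oscillator, Borel and Padé summability are established [5, 6]. Closer to our problem, the noisy quadratic neuron is the Riccati equation of a random Schrödinger operator [7]. Its stationary rate for constant input and white noise is given by Airy functions [8], and the Thouless formula [9] links rate and mean through a dispersion relation in the input. The coefficients of the corresponding Airy series have a known moment representation, given for example by Martin and Kearney [10]. This is the stationary white-noise case of our first result. Its derivation rests on the explicit solution, which has no known counterpart for general time-dependent input or for colored noise (see [11] for approximations in the latter case).

The complex combination of voltage and rate that we encounter is the order parameter of Montbrió, Pazó and Roxin [12]. It obeys exact low-dimensional equations when heterogeneity and noise are Cauchy distributed [12, 13]. Gaussian noise has been treated by truncating a hierarchy of pseudocumulants [14].

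The aim of this paper is to sum the expansion for Gaussian noise without an explicit solution, for arbitrary bounded subthreshold input. To our knowledge, neither the sum rule nor the summability results below were known in this setting.

## II. Results

### A. Outline of the paper

Section II B defines the model and its loop series. Section II C shows that, for a fixed noise path, the noise amplitude is the spectral parameter of a symmetric operator. This leads in Section II D to our first main result, a sum rule between loop corrections and spike counts. Section II E identifies the Borel sum of the series, and Section II F carries the result over to the effective equation of motion. The longer proofs are in the Appendix.

### B. The quadratic neuron and its loop series

We consider
$$
dx=[f(x)+h(t)]\,dt+\sigma\,d\eta(t),\qquad f(x)=-lx+\beta x^2,\qquad x(0)=x_0, \tag{1}
$$
for $0\le t\le T$ and $\beta>0$. The input $h$ is real, measurable and bounded; in the notation of [1], $h=-\tilde j$. The noise intensity is $D=\sigma^2$. The process $\eta$ is centered Gaussian with continuous paths and $\eta(0)=0$. By *white noise* we mean that $\eta$ is a standard Wiener process.

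**Throughout, the input is subthreshold:** the solution $\bar x$ of (1) with $\sigma=0$ stays finite on $[0,T]$.

To generate response functions we allow an additional bounded input $g$, which may be complex. Unless it is mentioned, $g=0$. The substitution
$$
x=\bar x+\frac{a}{\beta}\,w,\qquad a(t)=\exp\int_0^t f'(\bar x(s))\,ds \tag{2}
$$
gives
$$
dw=a\,w^2dt+dB,\qquad B=\sigma b+G,\qquad b(t)=\beta\int_0^t\frac{d\eta}{a},\qquad G(t)=\beta\int_0^t\frac{g}{a}\,ds, \tag{3}
$$
where $b$ is defined by integration by parts. Differentiation shows that (3) is solved by $w=B-p/\psi$, with
$$
\dot\psi=a\,(p-B\psi),\qquad \dot p=B\dot\psi,\qquad \psi(0)=1,\quad p(0)=0. \tag{4}
$$
In particular $a\,w=-\dot\psi/\psi$.

For real $B$ the zeros of $\psi$ in time are simple. At each of them $x$ escapes to $+\infty$ and returns from $-\infty$. Equation (4) thus defines the quadratic integrate-and-fire neuron as a process on the circle $\mathbb R\cup\{\infty\}$. We write $N(t;\sigma)$ for the number of spikes in $(0,t]$ and $\bar N(t;D)$ for its mean.

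The loop expansion makes no use of the reset. One expands the solution in powers of $\sigma$ and averages term by term:
$$
\langle x(t)\rangle\sim\sum_{n\ge0}\mu_n(t)\,D^n . \tag{5}
$$
Here $\mu_0$ is the noiseless solution. Each Wick pairing closes one loop, so $\mu_n$ is the sum of the connected $n$-loop diagrams of the Martin-Siggia-Rose-de Dominicis-Janssen action (see [1], and [15] for the equivalence of the two expansions).

### C. The noise amplitude as a spectral parameter

The argument of this section combines the Birman-Schwinger principle [16] with the Prüfer angle of an indefinite string (see, e.g., [17]). It applies to every continuous noise path.

Fix $t$ and write $(u_1,u_2)=\int_0^t u_1u_2\,a\,ds$. Let $\mathcal K_B$ be the integral operator on $L^2([0,t],a\,ds)$ with kernel $B(\min(s,s'))$. With $u=B\psi-p$, equation (4) becomes
$$
\psi(s)=\psi(t)+\int_s^t u\,a\,ds',\qquad p(s)=-\int_0^s Bu\,a\,ds',
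$$
so that $u=\psi(t)B+\mathcal K_Bu$. If $\psi(t)=0$, then $u$ is an eigenvector with eigenvalue one. Conversely, inserting such an eigenvector into these two formulas, with $\psi(t)=0$, gives a nonzero solution of the differential equations (4) with $p(0)=0$. This solution must be a multiple of $(\psi,p)$.

Hence $\psi(t)=0$ exactly when one is an eigenvalue of $\mathcal K_B$, and the eigenspace is then one-dimensional. Otherwise $w(t)=u(t)/\psi(t)$ is given by
$$
w(t)=B(t)+\big(B,(1-\mathcal K_B)^{-1}B\big). \tag{6}
$$
So far $B$ may be complex.

Now set $g=0$. The operator $\mathcal K=\mathcal K_b$ is real, symmetric and Hilbert-Schmidt. The zeros $\sigma_k$ of $\sigma\mapsto\psi(t;\sigma)$ are the reciprocals of its nonzero eigenvalues, so they are real.

These zeros count spikes. For $\sigma>0$, let $\vartheta$ be the polar angle of the vector $(\psi,-p/\sigma)$. From (4),
$$
\dot\vartheta=\sigma a\,(\sin\vartheta+b\cos\vartheta)^2,\qquad\vartheta(0)=0. \tag{7}
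$$
The angle is nondecreasing in time, and spikes are its passages through $\pi/2+\pi\mathbb Z$. Differentiating (7) with respect to $\sigma$ gives a linear equation with the nonnegative source $\dot\vartheta/\sigma$. Thus $\partial_\sigma\vartheta(t)\ge0$, with strict inequality whenever $\vartheta(t)>0$. It follows that the positive zeros $\sigma_k$ are simple and that
$$
N(t;\sigma)=\#\{k:0<\sigma_k\le\sigma\}.
$$
Negative amplitudes are covered by replacing $b$ with $-b$. In particular, amplifying a frozen noise path never lowers the spike count.

The linear system for $(\psi,p/\sigma)$ has a coefficient matrix proportional to $\sigma$. So $\psi(t;\sigma)$ is entire of exponential type, and Hadamard's factorization theorem gives
$$
\psi(t;\sigma)=e^{-\sigma(1,b)}\prod_k\Big(1-\frac{\sigma}{\sigma_k}\Big)e^{\sigma/\sigma_k}. \tag{8}
$$
For small $\sigma$ we have $\beta\int_0^t(x-\bar x)\,ds=-\ln\psi(t;\sigma)$. By (8), the coefficient of $\sigma^{2n}$ in this quantity is, for $n\ge1$,
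$$
\frac{\operatorname{tr}\mathcal K^{2n}}{2n}=\sum_k\frac{\sigma_k^{-2n}}{2n}
=\int_0^\infty\frac{N(t;\sigma)+N(t;-\sigma)}{\sigma^{2n+1}}\,d\sigma . \tag{9}
$$

### D. Loop corrections as moments of the spike count

Let $I_n(t)=\beta\int_0^t\mu_n(s)\,ds$.

**Result 1.** *Let the input be subthreshold and the noise Gaussian, as in Section II B.*

*(a) For every $n\ge1$,*
$$
I_n(t)=\int_0^\infty\frac{\bar N(t;D)}{D^{\,n+1}}\,dD. \tag{10}
$$
*The mean count is the only nonnegative, nondecreasing, right-continuous function of $D$ with this property. For all $n\geq1$ and $D>0$ it satisfies*
$$
\bar N(t;D)\le n\,I_n(t)\,D^n. \tag{11}
$$

*(b) For white noise and $t>0$,*
$$
\lim_{n\to\infty}\big(I_n(t)/n!\big)^{1/n}=1/S(t), \tag{12}
$$
*where $S(t)$ is the infimum of the Onsager-Machlup cost $\frac12\int_0^tg^2\,ds$ over the real additional inputs that make the noiseless neuron fire by time $t$.*

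*(c) Let $l>0$, $h=0$ and $x_0=0$, and let $\eta$ have stationary increments. As $t\to\infty$, each $\mu_n(t)$ has a limit $\mu_n^\infty$, and $\bar N(t;D)/t$ has a limit $r_\infty(D)$ for all but countably many $D$. Moreover,*
$$
\beta\mu_n^\infty=\int_0^\infty\frac{r_\infty(D)}{D^{\,n+1}}\,dD,\qquad n\ge1 . \tag{13}
$$

To prove (a), we average (9) and use that $\eta$ and $-\eta$ have the same law. This gives (10). Restricting the integral to intensities above $D$ and using monotonicity gives (11).

For uniqueness, let $\nu_t$ be the image of the measure $D^{-1}\,d_D\bar N(t;D)$ under $D\mapsto y=1/D$. Equation (10) says that $\int y^{n-1}d\nu_t=nI_n(t)$. By (6), $I_n\le C^n\langle\|b\|_\infty^{2n}\rangle$, and by Fernique's theorem [18] this is at most $C'^{\,n}n!$. Moments of this growth satisfy Carleman's condition and determine the measure [19]. The same construction applies to any other function with the stated properties, which proves (a).

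Parts (b) and (c) are proved in Appendix A. Part (b) is the large-order behavior that Lipatov's instanton argument [20] predicts.

The known stationary case provides a check. For white noise,
$$
\beta\mu_n^\infty=l\,u_n\Big(\frac{\beta^2}{2l^3}\Big)^n,\qquad u_n=1,\,5,\,60,\,1105,\dots,
$$
and Halperin's formula [8] reads
$$
r_\infty=\frac{l\,\xi^{-1/3}}{\pi^2\,(\mathrm{Ai}^2+\mathrm{Bi}^2)(\xi^{2/3}/4)},\qquad \xi=\frac{2l^3}{\beta^2D}.
$$
With these expressions, (13) becomes the integral formula for $u_n$ in [10].

### E. Voltage and firing rate as a Borel sum

From here on the noise is white. A spiking neuron has a voltage distribution with tails of order $x^{-2}$, so its mean is understood as a principal value. We set
$$
R_\epsilon(x)=\frac{x}{1-i\epsilon x},\qquad z(t;D)=\lim_{\epsilon\searrow0}\big\langle R_\epsilon(x(t))\big\rangle . \tag{14}
$$
The real part $v=\lim\langle x/(1+\epsilon^2x^2)\rangle$ is the mean voltage. The Borel transform of (5) is
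$$
\hat\mu(t;s)=\sum_{n\ge1}\mu_n(t)\,\frac{s^{n-1}}{(n-1)!}.
$$

**Result 2.** *Let the input be subthreshold on $[0,T]$ and the noise white.*

*(a) For every $D>0$, the limit (14) and the firing rate $r=\partial_t\bar N$ exist and are Lipschitz in $t$, and*
$$
z=v+\frac{i\pi}{\beta}\,r. \tag{15}
$$

*(b) The series $\hat\mu$ converges near $s=0$ and extends holomorphically to $\mathbb C\setminus[0,\infty)$. It grows subexponentially along every ray in this domain. For every $D>0$ and $0<\theta<\pi/2$,*
$$
v(t;D)+\frac{i\pi}{\beta}\,r(t;D)=\mu_0(t)+\int_0^{e^{i\theta}\infty}e^{-s/D}\,\hat\mu(t;s)\,ds. \tag{16}
$$

*(c) For each such $\theta$ there is $\rho>0$ such that (16) holds for all real inputs $h+g$ with $\|g\|_\infty<\rho$, and both sides extend holomorphically to the complex ball. The identity may be differentiated with respect to $g$ under the integral, to any order. Thus the linear and nonlinear responses of $z$ to bounded test inputs are the Borel sums of their loop series.*

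The proof joins two analytic continuations in $D$.

The first makes the noise amplitude complex. By (6), a neuron with nonreal $\sigma$ never escapes. Its ordinary mean exists for $0<\arg D<2\pi$ and has the expansion (5) with factorial error bounds (Appendix B). This range is not enough for (16), because a Borel sum in direction $\theta$ needs control down to $\arg D=\theta-\pi/2$.

The second continuation keeps the voltage real and makes the diffusion coefficient complex. It covers $\operatorname{Re}D>0$. In a suitable norm the quadratic drift acts unitarily, while diffusion remains dissipative on this whole half plane (Appendix C).

Appendix D proves (15) and shows that the two continuations agree. Appendix E derives (b) and (c).

### F. Effective equation of motion of the spiking neuron

At vanishing response field, the equation of state of [1] reads
$$
\dot x^*=f(x^*)+h+\sum_{n\ge1}\Gamma_n[x^*]\,D^n . \tag{17}
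$$
Here $\Gamma_n$ collects the one-particle irreducible $n$-loop diagrams with one amputated response leg. By the definition of the Legendre transform, (17) is the formal inverse of the map (5) from the input to the mean. This is the only property of the $\Gamma_n$ that we use. The first term,
$$
\Gamma_1[x^*](t)=\beta\int_0^t\exp\Big(2\int_s^tf'(x^*(s'))\,ds'\Big)ds,
$$
generates the one-loop memory kernels of [1]. Every truncation of (17) is a real equation for the voltage alone.

**Result 3.** *Let the input be subthreshold on $[0,T]$, the noise white, and $0<\theta<\pi/2$. There are $\rho,D_0>0$ with the following properties. Let $\mathcal U$ be the set of complex Lipschitz paths with $x^*(0)=x_0$ and $\|\dot x^*-f(x^*)-h\|_\infty<\rho/4$.*

*(a) For $x^*\in\mathcal U$ and $0<D<D_0$, the series in (17) has a Borel sum $\Gamma_\theta[x^*;D]$ in direction $\theta$.*

*(b) For $0<D<D_0$ and real $g$ with $\|g\|_\infty<\rho/8$, the equation*
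$$
\dot x^*=f(x^*)+h+g+\Gamma_\theta[x^*;D] \tag{18}
$$
*has exactly one solution in $\mathcal U$. This solution is $v+i\pi r/\beta$ for the spiking neuron with input $h+g$.*

The proof is in Appendix F. Since each $\Gamma_n[x^*](t)$ depends only on the path up to time $t$, the same is true of the Borel sum. Equation (18) is therefore a closed and causal equation for voltage and rate.

## III. Discussion

We asked what the loop expansion of the quadratic neuron describes, given that it is derived by ignoring escape. For subthreshold input we obtained three answers.

First, for Gaussian noise the time-integrated loop coefficients are moments of the spike count. The neglect of escape can therefore be checked within the expansion: by (11), each order bounds the probability that an escape has occurred. For white noise, (12) shows that the best of these bounds is $e^{-S/D}$ to exponential accuracy.

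Second, for white noise the Borel sum gives the mean voltage and the firing rate at every noise intensity. No instanton term has to be added, even when the neuron fires many times within the window. The reset to $-\infty$ does not appear in the diagrams. It is selected by analytic continuation in the noise amplitude, which carries the solution around each pole.

Third, for weak white noise the self-consistent formulation survives resummation. Its variable becomes the complex order parameter known from the Lorentzian theory [12], and Gaussian noise enters through a memory functional.

These results have limits. The constants in Results 2 and 3 depend on $T$, and we have taken the stationary limit only for the sum rule. We have not treated suprathreshold input, nor the vertices with several response legs that determine the power spectrum. Finally, the proofs use the linearization (4), so they do not extend directly to other gain functions or to recurrent networks.

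## IV. Appendix

In Appendices B to F the noise is white and $0<\delta<\pi/16$ is fixed. The constants $C$ and $A$ may change from line to line and may depend on $\delta$, $T$ and the model. The constant $C_1$ may also depend on an arbitrary bound $D_1$ for $|D|$. Paths are normed by $\|z\|=\|z\|_\infty+\|\dot z\|_\infty$. A locally bounded family of paths that is holomorphic at each fixed $t$ is holomorphic in this norm, because the norm is a supremum over linear combinations of point values.

### A. Large orders and the stationary limit

*Proof of Result 1(b).* A centered Gaussian vector $Z$ in a separable Banach space satisfies
$$
\lim_{\lambda\to\infty}\lambda^{-2}\ln P(\|Z\|>\lambda)=-\frac1{2s_*^2},
$$
where $s_*$ is the largest norm of a vector in the unit ball of its Cameron-Martin space [18, Chap. 3]. For $Z=\mathcal K$ with the operator norm, $s_*=\sup\{\|\mathcal K_G\|:\int_0^tg^2\,ds\le1\}$.

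Apply Section II C to the path $G$. It shows that $\|\mathcal K_G\|\ge1$ exactly when $g$ or $-g$ elicits a spike by time $t$. Thus $1/(2s_*^2)=S(t)$. Integrating the tail gives $(\langle\|\mathcal K\|^{2n}\rangle/n!)^{1/n}\to1/S(t)$. By (9) and Hölder's inequality,
$$
\langle\|\mathcal K\|^{2n}\rangle\le 2nI_n\le\langle\|\mathcal K\|^{2n}\rangle^{1-1/n}\,\langle\|\mathcal K\|_{\rm HS}^{2n}\rangle^{1/n}.
$$
The last factor is $O(n)$, which proves (12).

*Proof of Result 1(c).* The process $Y(t)=\int_0^te^{-l(t-s)}d\eta(s)$ differs from a stationary Gaussian process by $O(e^{-lt})$ in every $L^p$. The coefficients of $x=\sum_k\sigma^ky_k$ obey
$$
y_1=Y,\qquad y_k(t)=\beta\int_0^te^{-l(t-s)}\sum_{j=1}^{k-1}y_jy_{k-j}\,ds .
$$
So $y_k$ is a sum of at most $4^k$ trees. Each tree integrates a product of $k$ values of $Y$ against a measure of mass at most $(\beta/l)^{k-1}$. Hence $\mu_n(t)\le C^nn!$ uniformly in $t$, and $\mu_n(t)$ converges by dominated convergence.

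The moments of $\nu_t/t$ therefore converge to a sequence that satisfies Carleman's condition, so $\nu_t/t$ converges weakly. It follows that
$$
\frac{\bar N(t;D)}{t}=\frac1t\int_{[1/D,\infty)}\frac{d\nu_t(y)}{y}
$$
converges unless $1/D$ is an atom of the limit measure.

It remains to pass to the limit in (10) after dividing by $t$. At small $D$, the bound (11) at order $n+1$ dominates the integrand. At large $D$, put $\zeta=x/\sigma-Y$. Then $\dot\zeta=-l\zeta+\beta\sigma(\zeta+Y)^2$. The continuous lift of $\arctan\zeta$ gains $\pi$ per spike and has derivative at most $l/2+\beta\sigma(1+Y^2)$. Thus $\bar N/t\le C(1+\sqrt D)$ for $t\ge1$, and dominated convergence gives (13).

### B. Continuation to complex noise amplitude

Let $\delta<\arg D<2\pi-\delta$ and $\sigma=\sqrt D$. For real $\lambda$ we have $|1-\sigma\lambda|\ge\sin(\delta/2)$. Since $\mathcal K$ is symmetric, $\|(1-\sigma\mathcal K)^{-1}\|\le1/\sin(\delta/2)$.

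Choose $\rho$ so that $\|g\|_\infty<\rho$ implies $\|\mathcal K_G\|\le\frac12\sin(\delta/2)$ for all $t\le T$. Then the resolvent in (6) is bounded uniformly in $t$ and in the noise path. The solution has no pole, and
$$
|w(t)|\le C(1+\tau)^2,\qquad \tau=|\sigma|\,\|b\|_\infty .
$$
By the Neumann series, $w$ is also holomorphic and uniformly bounded on a full disc $\tau\le\tau_0$, with $\tau_0$ independent of the path.

The Taylor remainders of $w$ and $w^2$ at order $\sigma^{m}$ are therefore at most $C^{m+1}\tau^m(1+\tau)^4$. For $\tau\le\tau_0/2$ this is Cauchy's estimate. For larger $\tau$ it follows by bounding the function and its Taylor terms separately.

We now average. Odd orders drop out, $\langle\|b\|_\infty^{2n}\rangle\le C^nn!$, and $\langle w\rangle=G+\int_0^ta\langle w^2\rangle\,ds$. Hence $z_{\rm I}=\langle x\rangle$ is holomorphic in $(g,D)$, and for $|D|\le D_1$ and all $n\ge0$,
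$$
\Big\|z_{\rm I}-\sum_{k<n}\mu_k[g]\,D^k\Big\|\le C_1A^n\,n!\,|D|^n . \tag{19}
$$

### C. Continuation to complex diffusion coefficient

We show that $\omega=\lim_{\epsilon\searrow0}\langle R_\epsilon(w)\rangle$ exists for $D>0$ and real $g$. We also show that it extends holomorphically to $\operatorname{Re}D>0$ and all bounded complex $g$, with
$$
\|\omega\|\le\Lambda:=C_1\exp\big(C\|g\|_\infty^2/|D|\big)\qquad\text{for }|\arg D|\le\tfrac\pi2-\delta,\quad|D|\le D_1 . \tag{20}
$$
The constants in $\Lambda$ may increase from one use to the next.

*Separating drift and noise.* Cut $[0,T]$ into $M$ equal cells, and let $\chi$ be the indicator function of their first halves. Set
$$
a_M=2(1-\chi)\,a,\qquad c_M=2\chi\,\beta^2/a^2,\qquad \gamma_M=2\chi\,\beta g/a,
$$
and $V_M=\int_0^tc_M\,ds$, $G_M=\int_0^t\gamma_M\,ds$. Write $b(t)=W(\int_0^t\beta^2a^{-2}ds)$ with a Wiener process $W$.

For real parameters, define $w_M$ by (4) with $a_M$ and $B_M=\sigma W(V_M)+G_M$ in place of $a$ and $B$. Since $2\chi\to1$ weakly, $B_M\to B$ uniformly. The coefficients of the linear system stay bounded and converge weakly, so its solutions converge uniformly. Thus $w_M(t)\to w(t)$ on the circle, almost surely.

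The value $w_M(t)$ results from finitely many steps. Each step either adds a Gaussian variable or applies a map $w\mapsto w/(1-\alpha w)$ with real $\alpha$. The Gaussian densities have means $\int\gamma_M$ and variances $D\int c_M$. They remain integrable, with unit integral, for complex $g$ and $\operatorname{Re}D>0$, and we use them to define $\langle\cdot\rangle$ for such parameters. The variable $w_M$ stays real, and averages of bounded functions are holomorphic in $(g,D)$.

For $t>0$ the resulting complex law has a smooth density on the circle. Indeed, the first Gaussian has one, and both kinds of step preserve this property. On the line, such a density has a differentiable asymptotic expansion in $w^{-2},w^{-3},\dots$, which is the same at both ends. We may remove any number of terms by subtracting multiples of $(w-i)^{-j}$, whose Fourier transforms on $k\ge0$ are multiples of $k^{j-1}e^{-k}$. It follows that
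$$
\Phi(t,k)=\langle e^{ikw_M(t)}\rangle,\qquad k\ge0,
$$
is smooth up to $k=0$ and decreases rapidly with all its derivatives. Transforming the equation for the density, as in [13, 14], gives
$$
\partial_t\Phi=\Big(-ia_MQ+i\gamma_Mk-\frac D2c_Mk^2\Big)\Phi,\qquad Q=k\,\partial_k^2,\qquad\Phi(t,0)=1. \tag{21}
$$

*Energy estimate.* We use the norm $\|\varphi\|_*^2=\int_0^\infty|\varphi|^2\,dk/k$, which belongs to a discrete series representation of $SL_2(\mathbb R)$ [21]. On smooth, rapidly decreasing functions that vanish at zero, both $k$ and $Q$ are symmetric for this norm.

Put $\Phi_0=\exp(ikG_M-\frac12DV_Mk^2)$. The difference $\Psi=\Phi-\Phi_0$ vanishes at $k=0$ and vanishes identically during the first half cell. It solves the differential equation (21) with the additional source $-ia_MQ\Phi_0$.

Let $E=k\partial_k$, and let $\mathcal A_d$ be the span of all products of at most $d$ factors $E$ or $Q$, with $\mathcal A_{-1}=0$. The commutators are
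$$
[E,k]=k,\qquad [Q,k]=2E,\qquad [Q,E]=Q.
$$
By induction on $d$, every $X\in\mathcal A_d$ satisfies
$$
\begin{aligned}
XQ-QX&\in\mathcal A_d,\\
Xk-kX&\in k\mathcal A_{d-1}+\mathcal A_d,\\
Xk^2-k^2X&\in k^2\mathcal A_{d-1}+k\mathcal A_d+\mathcal A_d .
\end{aligned}
$$

To bound the source, substitute $k'=\lambda k$ with $\lambda^2=|D|V_M$. This leaves the norm and $E$ unchanged and multiplies $Q$ by $\lambda\le C_1$. It turns $\Phi_0$ into $\exp(i\alpha k'-\frac12e^{i\arg D}k'^2)$, where $\alpha=G_M/\lambda$. Since $|\gamma_M|\le C\|g\|_\infty c_M$, we have $|\alpha|^2\le C\|g\|_\infty^2/|D|$. Therefore $\|XQ\Phi_0\|_*^2\le\Lambda$ for each fixed $X$.

For $d\le3$ define
$$
n_d=\sum_X\|X\Psi\|_*^2,\qquad q_d=\sum_X\|kX\Psi\|_*^2,\qquad q_{-1}=0,
$$
where $X$ runs over the products of at most $d$ factors. In the time derivative of $\|X\Psi\|_*^2$, the term $-ia_MQX\Psi$ drops out by symmetry. The commutation rules then give
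$$
\dot n_d\le-c_M(\operatorname{Re}D)\,q_d+Cc_M|D|\sqrt{q_dq_{d-1}}+Cc_M\big(|D|+\|g\|_\infty\big)\big(\sqrt{q_dn_d}+n_d\big)+Cn_d+\Lambda .
$$
With $\operatorname{Re}D\ge|D|\sin\delta$ and Young's inequality, this becomes
$$
\dot n_d+\frac{\sin\delta}{2}\,|D|c_Mq_d\le C\Big(1+|D|+\frac{\|g\|_\infty^2}{|D|}\Big)n_d+C|D|c_Mq_{d-1}+\Lambda . \tag{22}
$$
Gronwall's inequality, applied for $d=0,1,2,3$ in turn, yields
$$
\sup_t n_d+|D|\int_0^Tc_Mq_d\,dt\le\Lambda,
$$
uniformly in $M$.

*Pointwise bounds.* Let $\varphi$ be smooth, rapidly decreasing and zero at $k=0$, and put $m=\max_{j\le2}\|Q^j\varphi\|_*$. Integration by parts gives $\int|\varphi'|^2dk\le\|\varphi\|_*\|Q\varphi\|_*$, so $|\varphi(k)|\le m\sqrt k$. The same argument applied to $Q\varphi$ gives $|\varphi''(k)|\le m/\sqrt k$. Hence $|\varphi'(0)|\le3m$, and $|\varphi(k)|\le5mk$ for all $k$.

Choosing $\varphi=Q\Psi$ gives $|\Psi''|\le5\sqrt{n_3}$. Together with the explicit form of $\Phi_0$,
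$$
\sup_{t,k}|\partial_k^2\Phi(t,k)|\le\Lambda . \tag{23}
$$
Put $\omega_M(t)=-i\partial_k\Phi(t,0)$. By (21), $\dot\omega_M=\gamma_M-a_M\partial_k^2\Phi(t,0)$, so $\|\omega_M\|\le\Lambda$. Moreover,
$$
\langle R_\epsilon(w_M)\rangle=\frac i\epsilon\int_0^\infty e^{-s}\big(1-\Phi(t,\epsilon s)\big)\,ds,
\qquad\text{so}\qquad
|\langle R_\epsilon(w_M)\rangle-\omega_M|\le\epsilon\Lambda . \tag{24}
$$
In particular $\omega_M$ is holomorphic in $(g,D)$.

*Removing the approximation.* The function $R_\epsilon$ is continuous on the circle. For real parameters we may therefore let $M\to\infty$ in (24) and then $\epsilon\to0$. This shows that $\omega$ exists and equals $\lim_M\omega_M$. Vitali's theorem, applied on finite-dimensional spaces spanned by real inputs, extends the convergence to complex parameters. The limit is holomorphic and satisfies (20).

### D. The imaginary part and the matching of the continuations

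*Proof of Result 2(a).* Let $D>0$ and let $g$ be real. We have $\operatorname{Im}R_\epsilon\ge0$ and $R_\epsilon(\infty)=i/\epsilon$. Since $\langle R_\epsilon(w(t))\rangle$ stays bounded, $w(t)$ is almost surely finite for each $t$.

For $\lambda>0$ we have $R_\epsilon(\lambda w)=\lambda R_{\lambda\epsilon}(w)$. Also $R_\epsilon(\bar x+y)-R_\epsilon(y)\to\bar x$ boundedly for real $y$. So the limit (14) exists and equals $z=\bar x+a\omega/\beta$. This formula continues $z$ to $\operatorname{Re}D>0$ and complex $g$.

The variables $\psi$ and $u=B\psi-p$ never vanish together. They obey $d\psi=-au\,dt$ and $du=\psi\,dB$. Itô's formula for $\psi_\epsilon=\psi-i\epsilon u$ gives
$$
-d\ln\psi_\epsilon=a\,R_\epsilon(w)\,dt+i\epsilon\frac{\psi}{\psi_\epsilon}\,dB-\frac{\epsilon^2\beta^2D}{2a^2}\frac{\psi^2}{\psi_\epsilon^2}\,dt .
$$
Since $|\psi/\psi_\epsilon|\le1$, the last two terms contribute $O(\epsilon)$ to the mean.

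As $\epsilon\searrow0$, the modulus $|\psi_\epsilon|$ decreases to $|\psi|$. Between spikes, the continuous argument satisfies $-\arg\psi_\epsilon=\pi N+\arctan(\epsilon w)$. Monotone and dominated convergence give a finite-time version of the complex Lyapunov exponent,
$$
-\langle\ln|\psi(t)|\rangle+i\pi\bar N(t;D)=\int_0^ta\,\omega\,ds . \tag{25}
$$
Differentiating the imaginary part proves (15) and Result 2(a).

*Matching.* Let $g=0$ and $\operatorname{Im}\sigma>0$, and put
$$
L(\sigma)=-\langle\ln\psi(t;\sigma)\rangle=\beta\int_0^t(z_{\rm I}-\bar x)\,ds.
$$
We let $\sigma$ approach the positive axis vertically and use (8).

The real part of $-\ln\psi$ increases monotonically to its boundary value. In the imaginary part, each zero between $0$ and $\sigma$ contributes $\pi$, so the limit is almost surely $\pi N(t;\sigma)$. The inequality $|\arg(1-\zeta)+\operatorname{Im}\zeta|\le C|\zeta|^2$ shows that this imaginary part is dominated by $|\sigma(1,b)|+C|\sigma|^2\operatorname{tr}\mathcal K^2$, which is integrable. The boundary value of $L$ is therefore the left side of (25).

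These bounds also show that $L$ is bounded on a rectangle above each compact interval of the positive axis. For the real part, monotonicity places it between its values on the upper and lower edges.

Thus $L(\sigma)-\int_0^ta\,\omega(s;\sigma^2)\,ds$ is bounded and holomorphic on a thin rectangle of this kind, with boundary value zero along the lower edge. By Morera's theorem its extension by zero is holomorphic, so it vanishes. Differentiating in $t$ gives $z_{\rm I}=z$ for $0<\arg D<\pi/2$.

For small real $g$ the input $h+g$ is again subthreshold. Neither $z_{\rm I}$ nor $z$ depends on the trajectory used for centering in (2), so the same equality holds for such $g$. The identity theorem extends it to complex $g$.

We conclude that $z$ is holomorphic for
$$
\|g\|_\infty<\rho,\qquad -\frac\pi2+\delta<\arg D<2\pi-\delta,
$$
on the Riemann surface of the logarithm. It satisfies $\|z\|\le\Lambda$ throughout this domain, and it satisfies (19) where $\arg D>\delta$.

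### E. Continuation of the Borel transform

We use Watson's theorem in the following form [22, 23]. Let $F$ be holomorphic, with values in a Banach space, for $0<|D|<D_0$ in a sector of opening larger than $\pi$ with bisecting direction $\varphi$. Suppose that, for all $n\ge1$,
$$
\Big\|F(D)-\sum_{1\le k<n}F_kD^k\Big\|\le CA^nn!\,|D|^n .
$$
Then $\hat F(s)=\sum_nF_ns^{n-1}/(n-1)!$ converges for $|s|<1/A$. The inverse Laplace integral of $F(1/y)$ continues it to a sector around $\arg s=\varphi$. Finally,
$$
F(D)=\int_0^{e^{i\varphi}\infty}e^{-s/D}\hat F(s)\,ds\qquad\text{for }\operatorname{Re}(e^{i\varphi}/D)>1/D_0.
$$

*Proof of Result 2(b) and (c).* Take $\delta=\theta/8$ and $F=z-\mu_0$. For $\theta/2\le\varphi\le\pi$ and $y_0>0$, let $\mathcal C_\varphi$ consist of the two rays
$$
\arg y=-\varphi\pm\Big(\frac\pi2+2\delta\Big),\qquad|y|\ge y_0,
$$
and the arc $|y|=y_0$ between them, oriented by increasing argument. On this contour $D=1/y$ lies in the domain found in Appendix D. Consider
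$$
\frac1{2\pi i}\int_{\mathcal C_\varphi}e^{sy}F(1/y)\,dy . \tag{26}
$$

For $|\arg s-\varphi|<\delta$ we have $\operatorname{Re}(sy)\le-|sy|\sin\delta$ on the rays. There $\|F\|\le C_1e^{C\rho^2|y|}$, with $C$ independent of $y_0$. So (26) converges for $|s|>s_0:=C\rho^2/\sin\delta$. By Cauchy's theorem it is independent of $y_0$, and neighboring values of $\varphi$ give the same function. We obtain one holomorphic function on
$$
|s|>s_0,\qquad \theta/2-\delta<\arg s<\pi+\delta .
$$
For $|s|\ge2s_0$ and every $y_0>0$, it is bounded by a constant times $e^{y_0|s|}$.

For $\varphi=\pi$ the contour lies in the region where (19) holds. Watson's theorem then identifies (26) with $\hat\mu$, whose series converges for $|s|<1/A$. We decrease $\rho$ until $2s_0<1/(2A)$. The disc and the truncated sector now overlap, so $\hat\mu$ is holomorphic on the whole sector. Its growth is subexponential, uniformly in $g$.

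The Laplace integrals along the directions $\varphi\in[\theta/2,\pi]$ converge whenever $|\arg D-\varphi|<\pi/2$, and they are analytic continuations of one another. The integral with $\varphi=\pi$ equals $F$, so they all do. The choice $\varphi=\theta$ and $D>0$ gives (16).

For $g=0$ the angle $\theta$ may be arbitrarily small. The coefficients are real, so reflection covers the lower half plane. This proves (b). All bounds are uniform for complex $g$ in the ball, so Cauchy's formula permits differentiation under the integral. This proves (c).

We record a consequence for Appendix F. The function $\hat\mu$ is holomorphic within a fixed distance of each of the rays used above, so $\|\partial_s^n\hat\mu\|\le CA^nn!\,e^{|s|}$ on them. Repeated integration by parts extends (19) to small $D$ with $|\arg D-\varphi|\le\pi/2-\delta$. As $\varphi$ varies, these sectors cover
$$
\Sigma=\{D:\ |\arg D-\theta|<\pi/2+\delta\}.
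$$

### F. Inversion of the map from input to mean

*Proof of Result 3.* For a path with $x^*(0)=x_0$, put $\mathcal E[x^*]=\dot x^*-f(x^*)-h$. This function determines the path, by uniqueness for ordinary differential equations. Define
$$
\kappa[g;D]=\mathcal E\big[z[g;D]\big]-g .
$$
Then $z[g;D]=x^*$ is equivalent to
$$
g=\mathcal E[x^*]-\kappa[g;D]. \tag{27}
$$
By the definition of (17), the formal solution of (27) is $g=\mathcal E[x^*]-\sum_n\Gamma_n[x^*]D^n$.

Bounds of the form (19) are preserved under products. So, for $\|g\|_\infty<\rho$ and small $D\in\Sigma$, the function $\kappa$ is holomorphic and satisfies
$$
\|\kappa-\kappa^{(n)}\|_\infty\le CA^nn!\,|D|^n,\qquad \kappa^{(n)}=\sum_{1\le k<n}\kappa_k[g]\,D^k,\qquad\|\kappa_k\|_\infty\le CA^kk!\,.
$$
There is no constant term, because $\mu_0[g]$ solves the noiseless equation.

Choose $D_0$ so that $\|\kappa\|_\infty\le\rho/8$ for $|D|<D_0$. By Cauchy's estimate, $\kappa$ has Lipschitz constant at most $1/4$ on the ball $\|g\|_\infty\le\rho/2$. For $x^*\in\mathcal U$, the right side of (27) is thus a contraction of this ball. Its fixed point $g_*[x^*;D]$ is holomorphic. We set
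$$
\Gamma_\theta[x^*;D]=\mathcal E[x^*]-g_*[x^*;D].
$$

Equation (18) says that $g_*[x^*;D]=g$. By (27), this holds exactly when $x^*=z[g;D]$. If $\|g\|_\infty<\rho/8$, this path belongs to $\mathcal U$, since $\|g+\kappa\|_\infty<\rho/4$. This proves (b), once we know that $\Gamma_\theta$ is the Borel sum.

To see this, put $d_n=\varepsilon/(An)$. For a small $\varepsilon$ independent of $n$, we have
$$
\|\kappa^{(n)}\|_\infty\le C\sum_{k\ge1}\varepsilon^k\le\rho/8
$$
on the full disc $|D|\le d_n$. Equation (27) with $\kappa^{(n)}$ in place of $\kappa$ therefore has a holomorphic solution $g^{(n)}$ on this disc, bounded by $\rho/2$. Its Taylor polynomial $P_n$ of degree $n-1$ agrees with that of the formal solution. The coefficient of $D^k$ has norm at most $\frac\rho2d_n^{-k}$.

Let $D\in\Sigma$ with $|D|<D_0$. If $|D|\le d_n/2$, the contraction property and Cauchy's estimate give
$$
\|g_*-P_n\|_\infty\le\|g_*-g^{(n)}\|_\infty+\|g^{(n)}-P_n\|_\infty\le\tfrac43\,CA^nn!\,|D|^n+\rho\,(|D|/d_n)^n .
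$$
If $|D|>d_n/2$, bounding each term separately gives $\|g_*-P_n\|_\infty\le2\rho\,(2|D|/d_n)^n$.

Since $n^n\le e^nn!$, both bounds have the form required by Watson's theorem. The sector $\Sigma$ has opening larger than $\pi$ and is bisected by $\theta$. After replacing $D_0$ by $D_0\cos\theta$, we conclude that $\Gamma_\theta$ is the Borel sum of the series in (17) for $0<D<D_0$. This proves (a).
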